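# Equal-Leverage Weights Adapt to Global and Idiosyncratic Shocks in Factor Models with Incoherent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted principal component analysis (PCA) should keep the days on which the factors are large and suppress the days on which the noise is large. We show that the iteration for the regularized Tyler estimator, which gives every day the same ridge leverage $h$, finds such weights. The main theorem is deterministic, so it needs no moments, ellipticity or independence. Let $m$ be the number of factors, $\kappa$ the largest eigenvalue of the scatter matrix of the unit residual directions, and $J$ the signal-to-noise information left after the worst deletion of $m/h$ of the $T$ days. If no residual vanishes and $h\kappa<1$, the iteration converges from every start and estimates the loading space with squared-sine error at most $\kappa/\{(1-h\kappa)J\}$. For fixed $m$ and more assets than days, this bound is asymptotically minimax over deterministic panels, constant included, when $\kappa\ll J$ and $\kappa\ll 1/h\ll T$. With Gaussian noise of bounded spectrum, no dominant day and suitable growth conditions, the estimator is as accurate to first order as an oracle that observes the otherwise arbitrary factor and volatility paths. In contrast, one idiosyncratic shock can trap Huber-weighted PCA started from ordinary PCA.

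## 1 Introduction

Large portfolios are usually built on an estimated factor model, and a few extreme days can dominate the estimate. These days are of two kinds. A global shock moves the factors, and the returns then reveal the loadings with unusual precision. An idiosyncratic shock inflates the noise, and the returns reveal almost nothing.

Fan, Wu and Yang (2024) seek a weighted PCA that adapts to both kinds without being told which is which. Following Maronna (2005), they derive weights from a robust loss and compute them iteratively. Their theory imposes exponential tails on the errors and on the reweighted factors, and it does not analyze the iteration. This leaves three questions. Does reweighting converge to the right answer? Which weights are best? What is lost by not knowing the type of each shock?

This paper addresses all three. The Huber iteration can fail, but a different reweighting rule converges globally and is nearly optimal whenever the residuals of different days are not strongly aligned.

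### 1.1 Weighted PCA Preliminaries

Suppose that $r_t=BF_t+\sigma_tz_t$, with pervasive loadings $B$ and standardized noise $z_t$. An oracle would apply PCA with weights $1/\sigma_t^2$. The information available to it is $\sum_tF_tF_t^\top/\sigma_t^2$. Global shocks therefore help the oracle, and idiosyncratic shocks cost it only the days that they occupy.

The obvious feasible weights do not reproduce this behavior. The weights $1/\|r_t\|^2$ discard the gain from global shocks. Weights based on fitted residuals are circular, because a large day pulls the fit toward itself and then has a small residual.

### 1.2 A Brief Literature Review

The estimator that we study is not new. It is the regularized version of Tyler's (1987) estimator, developed by Pascal, Chitour and Quek (2014) and Sun, Babu and Palomar (2014), who prove existence and convergence for data in general position. Goes, Lerman and Nadler (2020) prove a linear rate under strong regularization. Yang, Couillet and McKay (2015) use the estimator for minimum variance portfolios.

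The closest statistical result is Couillet (2015). For bounded spikes, Gaussian signals and impulsive noise, he shows that the weights of a robust scatter estimator depend asymptotically only on the noise scale. We allow arbitrary signals and arbitrary daily scales, in finite samples.

A second strand studies robust subspace recovery. Hardt and Moitra (2013) and Zhang (2016) recover an $m$-dimensional subspace of $\mathbb R^p$ when more than a fraction $m/p$ of the points lie exactly in it and the rest are in general position. Lerman, Li, Maunu and Zhang (2025) prove global convergence of a smoothed reweighting scheme, also for exact inliers. In a factor model no observation is an exact inlier.

A third strand treats heteroskedastic or heavy-tailed factor models. Jones (2001) estimates time-varying residual variances. Hong, Yang, Fessler and Balzano (2023) derive optimal PCA weights in terms of the noise variances, and Wang, Chen, Jiang and Balzano (2026) study the landscape of heteroskedastic probabilistic PCA. He, Kong, Yu and Zhang (2022) and Cen, Yan and Cho (2026) dispense with moments under ellipticity. Ellipticity scales the factors and the noise together, so it does not separate the two kinds of shock.

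Our monotonicity argument follows Yates (1995). Our leverage count is related to the reweighting theorem of Cohen et al. (2015).

### 1.3 Our Contributions

1. **Oracle weights.** Suppose that no residual vanishes and $h\kappa<1$. After scaling by $h$, no weight exceeds the inverse squared residual norm by more than a factor $1/(1-h\kappa)$. The relative shortfalls add up to at most $m/h$ days. These bounds are reached, up to a small slack, in logarithmically many iterations from any start (Theorem 1).
2. **A sharp error bound.** Under the same condition we bound the error of the loading space for every panel (Theorem 2). When assets outnumber days, we give lower bounds over deterministic panels. They match the constant asymptotically and show that about $m\kappa$ days must be given up (Theorem 3).
3. **Efficiency.** Under Gaussian noise, growth conditions and the absence of a dominant day, not knowing the type of each shock costs nothing to first order (Theorem 4). For spherical Gaussian noise and pervasive loadings, we also bound the realized portfolio risk (Corollary 2).

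### 1.4 Organization

Section 2 describes the model and Section 3 the estimator. Section 4 states the theory, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\lambda_j$ for the $j$th largest eigenvalue, $A^+$ for the pseudoinverse, and $x_+=\max(x,0)$. For subspaces of equal dimension, $\Theta$ is the largest principal angle, and $D^2$ is the sum of the squared sines of all principal angles. Both $\Theta$ and $D$ are metrics.

## 2 Factor Model on Asset Returns

We observe $R=(r_1,\ldots,r_T)$, where
$$r_t=BF_t+e_t\in\mathbb R^p$$
and $B$ has rank $m\ge1$. Let $L$ be the column space of $B$, let $P$ be the orthogonal projector onto $L$, and put $Q=I-P$. Define
$$d_t=\|Qr_t\|,\qquad a_t=Pr_t/d_t,\qquad u_t=Qr_t/d_t .$$

Two quantities describe the panel. The **coherence** of the noise is
$$\kappa=\Big\|\sum_{t=1}^Tu_tu_t^\top\Big\|\in[1,T].$$
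It measures how many days have residuals pointing in a common direction. It is a scale-free form of the bounded-eigenvalue condition in approximate factor models.

The **information left after deleting $k$ days** is
$$J(k)=\min\Big\{\lambda_m\Big(\sum_t(1-c_t)a_ta_t^\top\Big):c\in[0,1]^T,\ \sum_tc_t\le k\Big\}.$$
A global shock enlarges $a_t$. An idiosyncratic shock shrinks $a_t$, but its size has no effect on $\kappa$. Both quantities depend only on $(R,L)$ and are unchanged when individual days are rescaled.

## 3 Robust Estimation Approach

Fix $h>0$. For weights $\omega\in[0,\infty)^T$, define
$$V(\omega)=I_p+\sum_t\omega_tr_tr_t^\top,\qquad
\Phi_t(\omega)=\frac{h}{r_t^\top V(\omega)^{-1}r_t}=h\min_{v:\,v^\top r_t=1}v^\top V(\omega)v. \tag{1}$$
We seek a fixed point $\hat\omega=\Phi(\hat\omega)$ and write $\hat V=V(\hat\omega)$. At a fixed point every day has ridge leverage $\hat\omega_tr_t^\top\hat V^{-1}r_t=h$. The estimator $\hat L$ is the span of the $m$ leading eigenvectors of $\hat V$. The weights do not use $m$, and $\hat V$ is unchanged when individual days are rescaled.

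Formula (1) has a portfolio interpretation. The weight of day $t$ is proportional to the smallest ridge-penalized variance of a position that earns one unit on that day. An idiosyncratic shock can be earned with almost no risk, so it receives a small weight. A global shock can be earned only by bearing factor risk or by trading that day's residual, so it keeps its weight.

### 3.1 Relation with Huber-Weighted PCA

Algorithm 1 of Fan, Wu and Yang (2024) starts from ordinary PCA. It then repeats PCA with weights proportional to $\min(1,\tau/\text{residual norm})$, where $\tau$ is the 0.9 quantile of the current residual norms.

**Proposition 1.** *Let $m=1$, $T\to\infty$, $T\le p$ and $\|B\|^2=p$. Let $r_1=\sigma z_1$ and $r_t=BF_t+z_t$ for $t\ge2$, where $F_t=\pm1$ is nonrandom and the $z_t$ are independent $N(0,I_p)$. If $\sigma^2/T\to\infty$, the directions $v^{(n)}$ produced by that algorithm satisfy*
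$$\sup_{n\ge0}|\cos\angle(v^{(n)},B)|\to0\quad\text{in probability.}$$

The iteration thus never leaves the shock. By scale invariance, $\hat L$ does not depend on $\sigma$ in this example.

### 3.2 Computation Algorithm

**Algorithm 1.**

1. Choose any $\omega^{(0)}\ge0$.
2. Iterate $\omega^{(n+1)}=\Phi(\omega^{(n)})$.
3. Return the span $\hat L^{(n)}$ of the $m$ leading eigenvectors of $V(\omega^{(n)})$.

Fixed points correspond to stationary points of
$$y\mapsto\log\det V(e^{y_1},\ldots,e^{y_T})-h\sum_ty_t,$$
which is convex by the Cauchy–Binet formula. The criterion therefore has no spurious local minima.

## 4 Assumptions and Theory

### 4.1 Basic Assumptions

The finite-sample results use only the following condition.

**Assumption 1.** $d_t>0$ for all $t$, and $h\kappa<1$.

The asymptotic results use a stochastic model. All its parameters except $m$ may vary with $(p,T)$.

**Assumption 2.** $m$ is fixed, and $B$, $F_t$ and $\sigma_t>0$ are nonrandom. The errors are $e_t=\sigma_tz_t$, with $z_t$ independent $N(0,\Sigma_e)$. Also $\operatorname{tr}\Sigma_e=p$, and the eigenvalues of $\Sigma_e$ are bounded away from zero and infinity.

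Random paths $(F_t,\sigma_t)$ that are independent of the $z_t$ are covered by conditioning. Put
$$S_F=\sum_t\frac{F_tF_t^\top}{\sigma_t^2},\qquad \mathcal J=S_F^{1/2}B^\top BS_F^{1/2},\qquad J_*=\frac{\lambda_m(\mathcal J)}p,$$
$$\kappa_*=1+\frac Tp,\qquad \ell_*=\max_t\frac{F_t^\top S_F^{-1}F_t}{\sigma_t^2}+\frac{\log T}{pJ_*}.$$

**Assumption 3.** As $p,T\to\infty$, each of $\kappa_*^2/J_*$, $\kappa_*\log T/p$, $h\kappa_*^{3/2}$ and $\kappa_*^{1/2}\ell_*/h$ tends to zero.

When $T=O(p)$, this says that $J_*\to\infty$ and $\ell_*\ll h\ll1$. In words, the oracle is consistent and no single day carries a fixed share of the information. When $J_*\asymp T$ and $\ell_*=O(\log T/T)$, a suitable $h$ exists whenever $T\log T=o(p^2)$.

### 4.2 Finite-Sample Theory

For any weights write $g_t=\omega_td_t^2/h$. Then $g_t=1$ corresponds to the oracle weight $h/d_t^2$.

**Theorem 1 (weights).** *Under Assumption 1, $\Phi$ has exactly one fixed point, and Algorithm 1 converges to it from every start. Moreover:*

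*(a) The fixed point satisfies*
$$\max_t\hat g_t\le\frac1{1-h\kappa},\qquad \sum_t(1-\hat g_t)_+\le\frac mh .$$

*(b) If $M=\sum_ta_ta_t^\top$ has rank $m$ and $\ell=\max_ta_t^\top M^+a_t<h$, then*
$$\min_t\hat g_t\ge\frac{1-\ell/h}{(1+\sqrt{\kappa\ell})^2}.$$

*(c) Let $\epsilon>0$ and $\Gamma=\max_t\|r_t\|^2/\{(1-h\kappa)d_t^2\}$. If $n\ge1+\log\Gamma/\log(1+\epsilon)$, then*
$$\max_tg_t^{(n)}\le\bar g_n:=\frac1{1-h\kappa}+(h\kappa)^n\max_tg_t^{(0)},\qquad
\sum_t\big(1-(1+\epsilon)g_t^{(n)}\big)_+\le\frac{(1+\epsilon)m}h .$$

**Theorem 2 (loading space).** *Under Assumption 1,*
$$\sin^2\Theta(\hat L,L)\le\frac{\kappa}{(1-h\kappa)\,J(m/h)}, \tag{2}$$
*and*
$$\lambda_{m+1}(\hat V)\le\frac1{1-h\kappa},\qquad\lambda_m(\hat V)\ge1+hJ(m/h).$$
*For $n$ as in Theorem 1(c),*
$$\sin^2\Theta(\hat L^{(n)},L)\le\frac{(1+\epsilon)\kappa\bar g_n}{J\big((1+\epsilon)m/h\big)}.$$

The eigenvalue bounds also determine the number of factors. Suppose that $\kappa\le\kappa_0<1/h$ and $J(m/h)>\kappa_0/(1-h\kappa_0)$. Then exactly $m$ eigenvalues of $\hat V$ exceed $1/(1-h\kappa_0)$.

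We next show that (2) is sharp. For $\kappa_0\ge1$, consider all pairs $(R,L)$ with $\min_td_t>0$, $\kappa\le\kappa_0$ and $J(k)\ge J_0$. Let $\mathcal R$ be the infimum, over all maps $R\mapsto\tilde L$, of the worst value of $\sin^2\Theta(\tilde L,L)$ on this class.

**Theorem 3 (minimax error).**

*(a) Suppose that $T/m$ is an integer, $p\ge T+m$, $m\kappa_0<k<T/m$ and $J_0\ge\kappa_0$. With $\rho=(1-mk/T)\kappa_0/J_0$,*
$$\frac{\rho}{1+\rho}\le\mathcal R\le\frac{\kappa_0}{(1-m\kappa_0/k)J_0}.$$
*The upper bound is attained by $\hat L$ with $h=m/k$. In particular, $\mathcal R\sim\kappa_0/J_0$ when $m$ is fixed and $\kappa_0/J_0$, $\kappa_0/k$ and $k/T$ tend to zero.*

*(b) Suppose that $m\kappa_0$ is an integer, $T\ge2m\kappa_0$, $p\ge T+2m$ and $k<m\kappa_0-m+1$. Then $\mathcal R\ge1/2$, however large $J_0$ is.*

Thus large information guarantees recovery if it survives the deletion of more than $m\kappa_0$ days. It guarantees nothing if it is only known to survive the deletion of fewer than $m\kappa_0-m+1$. For one factor the two thresholds coincide.

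The bound can also be expressed through the errors themselves. Define $\kappa_e$ and $J_e(k)$ as in Section 2, with $u_t$ replaced by $e_t/\|e_t\|$ and $a_t$ replaced by $BF_t/\|e_t\|$.

**Corollary 1.** *If all $d_t>0$ and $4(m+1)h\kappa_e\le1$, then Assumption 1 holds and*
$$\sin^2\Theta(\hat L,L)\le\frac{16(m+1)\kappa_e}{J_e(m/h)}.$$

### 4.3 Asymptotic Theory

**Theorem 4 (oracle efficiency).**

*(a) Under Assumptions 2 and 3,*
$$\max_t\Big|\frac{p\sigma_t^2\hat\omega_t}{h}-1\Big|=o_p(\kappa_*^{-1/2}),\qquad D^2(\hat L,L)=\{1+o_p(1)\}\,p\operatorname{tr}\mathcal J^{-1}.$$

*(b) In the model of Assumption 2, draw the entries of $B$ independently from $N(0,1)$, and let $p\to\infty$ and $\lambda_m(S_F)\to\infty$. Let $\tilde L$ be any estimator, even one that knows all $F_t$, all $\sigma_t$ and $\Sigma_e$. Then for every $\epsilon>0$,*
$$\Pr\{D^2(\tilde L,L)\ge(1-\epsilon)\,p\operatorname{tr}\mathcal J^{-1}\}\to1 .$$

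Weak factors are included in (b) by rescaling $F_t$.

Finally, consider a future day with covariance $\Sigma_r=BB^\top+I_p$ and minimum variance $R_{\min}=1/(1_p^\top\Sigma_r^{-1}1_p)$. Let $\hat Q$ project onto $\hat L^\perp$, and define the portfolio $\hat W=\hat Q1_p/(1_p^\top\hat Q1_p)$. Let $J_\sigma$ be $J(m/h)$ with $a_t$ replaced by $BF_t/(\sigma_t\sqrt p)$.

**Corollary 2.** *Let Assumption 2 hold with $\Sigma_e=I_p$, $p\to\infty$, $T=O(p)$ and $J_\sigma\to\infty$. Suppose that the eigenvalues of $B^\top B/p$ and the ratio $\|Q1_p\|^2/p$ are bounded away from zero and infinity. If $h$ is at most a sufficiently small constant, then*
$$\frac{\hat W^\top\Sigma_r\hat W}{R_{\min}}=1+O_p\Big(\frac1p+\frac1{J_\sigma}+\frac p{J_\sigma^2}\Big).$$

This concerns realized risk in the diversifiable case $R_{\min}\asymp1/p$, and it permits dominant days. The last term reflects the dispersion bias of PCA (Goldberg, Papanicolaou and Shkolnik, 2022), which we do not correct.

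## 5 Examples

**Dependent noise with arbitrary daily scales.** Let $e_t=\sigma_tz_t$, where $Z=(z_1,\ldots,z_T)$ is centered Gaussian and the covariance matrix of all its entries has eigenvalues bounded away from zero and infinity. If $\log T=o(p)$, standard Gaussian bounds give, with probability tending to one,
$$\kappa_e\le\frac{\|Z\|^2}{\min_t\|z_t\|^2}\le C(1+T/p). \tag{3}$$

Now take $m=1$, $\|B\|^2\asymp p$, $T=O(p)$ and a small fixed $h$. Let $(F_t,\sigma_t)$ be i.i.d. with $\Pr(F_t\ne0)>0$. Corollary 1 gives $\sin\Theta=O_p(T^{-1/2})$, however heavy the tail of $\sigma_t$ is. If $\Pr(|F_t|/\sigma_t>x)\asymp x^{-\alpha}$ with $\alpha<2$, every fixed upper order statistic of this ratio is of order $T^{1/\alpha}$. The rate then improves to $O_p(T^{-1/\alpha})$.

**Elliptical returns.** In the model of Cen, Yan and Cho (2026), each day is a rescaled Gaussian vector. Suppose that $\lambda_m(B^\top B)\gtrsim p^\delta$ with $0<\delta\le1$, that $T=O(p)$, and that there are no anomalies. Corollary 1 gives $\sin\Theta=O_p(p^{(1-\delta)/2}/\sqrt T)$. Their bound is $O_p(p^{1-\delta}/\sqrt T+p^{-\delta})$.

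**Firm-specific heavy tails.** If the $e_{it}$ are i.i.d. with any symmetric density, then $E(e_te_t^\top/\|e_t\|^2)=I/p$. The matrix Chernoff inequality (Tropp, 2012) gives $\kappa_e=O_p(T/p+\log p)$ without moments.

**Corrupted days.** Replace $k_0$ days by arbitrary vectors outside $L$, and set $F_t=0$ on those days. This removes their information and increases $\kappa_e$ by at most $k_0$. For pervasive factors, the resulting bound on $\sin\Theta$ grows like the square root of the corrupted fraction. Under ellipticity, Cen, Yan and Cho obtain a better, linear dependence.

## 6 Conclusion

When the residual directions are incoherent, equalizing ridge leverage separates global from idiosyncratic shocks. It recovers the oracle weights up to a deficit of $m/h$ days, without knowledge of the factors or their number.

The results have limits. Choosing $h$ requires an upper bound on the coherence. The minimax statement concerns deterministic panels, and narrower stochastic models can permit smaller errors. The weights act on whole days, so they do not rescue the clean entries of a day with one corrupted asset. The paper contains no numerical study.

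## Appendix A. Basic Lemmas

Write $\bar r_t=a_t+u_t$ and $U=(u_1,\ldots,u_T)$, so that $\|U\|^2=\kappa$. In terms of $g$, the update (1) is
$$V=I+h\sum_sg_s\bar r_s\bar r_s^\top,\qquad g_t^+=\min_{v:\,v^\top\bar r_t=1}v^\top Vv. \tag{4}$$
Inequalities between weight vectors are coordinatewise.

**Lemma A.1.** *The map $\Phi$ is continuous, nondecreasing and concave, with $\Phi_t(0)=h/\|r_t\|^2>0$. Moreover, $\max_tg_t^+\le1+h\kappa\max_tg_t$.*

*Proof.* The first expression in (1) gives continuity and the value at zero. The second is a minimum of nondecreasing affine functions of $\omega$. Taking $v=u_t$ in (4) gives
$$g_t^+\le1+h\sum_sg_s(u_s^\top u_t)^2\le1+h\kappa\max_sg_s.\qquad\square$$

**Lemma A.2.** *Every fixed point satisfies $\sum_t(1-g_t)_+\le m/h$.*

*Proof.* For a set $S$ of days, put $H=\sum_{t\in S}\omega_tr_tr_t^\top$. Each day has leverage $h$, and $V\succeq I+H$. Hence
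$$h|S|=\operatorname{tr}(V^{-1}H)\le\sum_j\frac{\lambda_j(H)}{1+\lambda_j(H)}\le m+\sum_{j>m}\lambda_j(H).$$
By Ky Fan's principle, the last sum is at most $\operatorname{tr}(QH)=h\sum_{t\in S}g_t$. Take $S=\{t:g_t<1\}$. $\square$

**Lemma A.3.** *Suppose that $0\le g_t\le\bar g$ and $\sum_t(1-\gamma g_t)_+\le k$ for some $\gamma>0$. Then*
$$\lambda_{m+1}(V)\le1+h\kappa\bar g,\qquad\lambda_m(V)\ge1+hJ(k)/\gamma .$$
*Any leading $m$-dimensional eigenspace $L'$ of $V$ satisfies $\sin^2\Theta(L',L)\le\gamma\kappa\bar g/J(k)$.*

*Proof.* Let $Y$ have columns $\sqrt{g_t}\,\bar r_t$, so that $V=I+hYY^\top$. We have $\gamma g_t\ge1-c_t$ with $c_t=(1-\gamma g_t)_+$. The Courant–Fischer principle, applied to $L$ and to $L^\perp$, gives
$$\lambda_m(YY^\top)\ge J(k)/\gamma,\qquad\lambda_{m+1}(YY^\top)\le\|QY\|^2\le\kappa\bar g .$$
The last claim is vacuous if $J(k)=0$. Otherwise, each unit vector $v\in L'$ can be written as $Yy$ with $\|y\|^2\le1/\lambda_m(YY^\top)$. Therefore $\|Qv\|^2\le\|QY\|^2\|y\|^2\le\gamma\kappa\bar g/J(k)$. $\square$

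## Appendix B. Proof of the Main Results

### Proof of Theorem 1

*Uniqueness.* Fixed points are positive. Given two of them, $\omega$ and $\omega'$, put $c=\min_t\omega_t/\omega_t'$. If $c<1$, Lemma A.1 gives
$$\omega\ge\Phi(c\omega')\ge c\omega'+(1-c)\Phi(0)>c\omega'$$
in every coordinate, a contradiction. Thus $\omega\ge\omega'$, and equality follows by symmetry.

*Existence and convergence.* If $c\ge1/(1-h\kappa)$, the constant vector $g\equiv c$ satisfies $g^+\le g$, so its iterates decrease. The iterates of zero increase and stay below them. By continuity, both sequences converge to fixed points, which must coincide. Every start lies between zero and such a constant vector, so its iterates have the same limit.

*Part (a).* Take $c=1/(1-h\kappa)$ above, and apply Lemma A.2.

*Part (b).* Let $\gamma$ be the claimed lower bound, and take $g\equiv\gamma$. Fix $t$ and put $y_s=a_s^\top M^+a_t$. Then $\sum_sy_sa_s=a_t$ and $\|y\|^2\le\ell$. Hence
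$$\bar r_t=\sum_sy_s\bar r_s+(u_t-Uy),\qquad\|u_t-Uy\|\le1+\sqrt{\kappa\ell}.$$
If $v^\top\bar r_t=1$, the Cauchy–Schwarz inequality gives
$$1\le\Big\{\frac{\ell}{\gamma h}+(1+\sqrt{\kappa\ell})^2\Big\}\Big\{\gamma h\sum_s(v^\top\bar r_s)^2+\|v\|^2\Big\}=\frac{v^\top Vv}{\gamma}.$$
By (4), $g^+\ge g$. The iterates of $g$ therefore increase to $\hat g$, so $\hat g\ge\gamma$.

*Part (c).* The upper bound follows by iterating Lemma A.1. For the other bound, let $\omega'$ be the fixed point at level $h'=h/(1+\epsilon)$, so that $\Phi(\omega')=(1+\epsilon)\omega'$. Part (a) at level $h'$ gives
$$\omega^{(1)}\ge\Phi(0)\ge\omega'/\Gamma .$$
For $0<c\le1$, concavity gives $\Phi(c\omega')\ge c(1+\epsilon)\omega'$. By induction,
$$\omega^{(n)}\ge\min\{1,(1+\epsilon)^{n-1}/\Gamma\}\,\omega'.$$
For the stated $n$, it follows that $(1+\epsilon)g_t^{(n)}\ge\omega_t'd_t^2/h'$. Apply Lemma A.2 at level $h'$. $\square$

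### Proof of Theorem 2

Apply Lemma A.3 with $\gamma=1$ to Theorem 1(a), and with $\gamma=1+\epsilon$ to Theorem 1(c). $\square$

### Proof of Theorem 3

*Part (a).* The upper bound is (2). For the lower bound, we construct one panel with two admissible loading spaces.

Put $N=T/m$. In $\mathbb R^{N+1}$, choose orthonormal vectors $x,y$. In their orthogonal complement, choose unit vectors $v_1,\ldots,v_N$ forming a regular simplex. Thus $\sum_tv_t=0$ and $\|\sum_tv_tv_t^\top\|=N/(N-1)$.

Define $\beta\in(0,\pi/4]$ by $\tan^2\beta=\rho$. Since $\kappa_0<N$, we can choose $s>0$ such that
$$d^2:=\sin^2\beta+s^2=N\sin^2\beta/\kappa_0 .$$
Take the observations $r_t=x+sv_t$ and the lines $L_\pm=\operatorname{span}(x\cos\beta\pm y\sin\beta)$.

For either line, $d_t=d$ and $\|Pr_t\|=\cos\beta$. Because $\sum_tv_t=0$, the nonzero eigenvalues of $\sum_tu_tu_t^\top$ are
$$\frac{N\sin^2\beta}{d^2}=\kappa_0\qquad\text{and}\qquad\frac{Ns^2}{(N-1)d^2}=\frac{N-\kappa_0}{N-1}\le1 .$$
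Also $J(k)=(N-k)\cos^2\beta/d^2=J_0$.

Now place $m$ copies of this configuration in mutually orthogonal subspaces of $\mathbb R^p$. The sum of the lines $L_+$ and the sum of the lines $L_-$ both have $\kappa=\kappa_0$ and $J(k)=J_0$. They are at angle $2\beta$, so every estimate is at angle at least $\beta$ from one of them. Finally, $\sin^2\beta=\rho/(1+\rho)$.

*Part (b).* Put $n=m\kappa_0$. There exist unit vectors $x_1,\ldots,x_n\in\mathbb R^m$ with $\sum_jx_jx_j^\top=\kappa_0I$, any $m$ of which are independent. Indeed, take
$$x_j=m^{-1/2}\big(e^{2\pi\mathrm i jl/n}\big)_{l=-(m-1)/2,\ldots,(m-1)/2}$$
in the real $m$-dimensional space of conjugate-symmetric vectors. The first property follows from orthogonality of characters, and the second from the Vandermonde determinant.

Place copies $(x_j)$ and $(x_j')$ in orthogonal subspaces $L$ and $L'$. Let $v_1,\ldots,v_T$ be orthonormal and orthogonal to both. Take the observations
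$$x_j+\epsilon v_j\ \ (j\le n),\qquad x_j'+\epsilon v_{n+j}\ \ (j\le n),\qquad v_t\ \ (t>2n).$$
Relative to $L$, the Gram matrix of the $u_t$ is block diagonal, with norm $(\kappa_0+\epsilon^2)/(1+\epsilon^2)\le\kappa_0$. Moreover, $a_j=x_j/\epsilon$ for $j\le n$, and the other $a_t$ vanish.

If $\sum_tc_t\le k<n-m+1$, at least $m$ of the numbers $1-c_1,\ldots,1-c_n$ are positive. By compactness, $J(k)=c_0/\epsilon^2$ for some $c_0>0$ that does not depend on $\epsilon$. The same statements hold for $L'$. For small $\epsilon$, both spaces are admissible. Every estimate is at angle at least $\pi/4$ from one of them. $\square$

### Proof of Corollary 1

We have $\sum_t\|Pe_t\|^2/\|e_t\|^2\le m\kappa_e$. Hence at most $2m\kappa_e$ days have $d_t^2<\|e_t\|^2/2$. Each of them adds at most one to $\kappa$, and all other days together add at most $2\kappa_e$. Thus $\kappa\le2(m+1)\kappa_e$ and $h\kappa\le1/2$.

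For a unit vector $x\in L$, the inequality $d_t\le\|e_t\|$ gives
$$(x^\top a_t)^2\ge\frac{\tfrac12(x^\top BF_t)^2-(x^\top e_t)^2}{\|e_t\|^2}.$$
Therefore $J(k)\ge J_e(k)/2-\kappa_e$. If $J_e(m/h)\ge4\kappa_e$, the claim follows from (2). Otherwise the claimed bound exceeds one. $\square$

### Proof of Theorem 4

*Part (a).* By scale invariance, we may replace $F_t$ by $F_t/\sigma_t$ and assume $\sigma_t=1$. In orthonormal coordinates for $L$ and $L^\perp$, write
$$R=\begin{pmatrix}A\\Z\end{pmatrix},\qquad A=\Xi+N,$$
where $\Xi$ represents $(BF_t)_t$ and $N$ represents $(Pz_t)_t$. The matrices $\Xi\Xi^\top$ and $\mathcal J$ have the same eigenvalues.

*Step 1: the weights.* Standard Gaussian bounds give
$$\|Z\|^2=O_p(p\kappa_*),\qquad\|N\|^2=O_p(T),\qquad\max_t\|Pz_t\|^2=O_p(\log T),$$
$$\max_t|d_t^2/p-1|=O_p\big(\sqrt{\log T/p}\big).$$
Since $T=o(pJ_*)$, the matrix $AA^\top$ lies between $\{1-o_p(1)\}\Xi\Xi^\top$ and $\{1+o_p(1)\}\Xi\Xi^\top$. Consequently $\kappa=O_p(\kappa_*)$ and $\ell=O_p(\ell_*)$.

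Theorem 1(a) and (b) thus apply with probability tending to one. Since $2\sqrt{\kappa\ell}\le h\kappa+\ell/h$, they show that $G=\operatorname{diag}(p\hat\omega_t/h)$ satisfies
$$\eta:=\|G-I\|=O_p\big(h\kappa_*+\ell_*/h+\sqrt{\log T/p}\big)=o_p(\kappa_*^{-1/2}).$$
This proves the first claim.

*Step 2: comparison with a regression.* Put $K=ZGA^\top(AGA^\top)^{-1}$, and let $L_K$ be the graph of $K$ over $L$. Since $(Z-KA)GA^\top=0$,
$$RGR^\top=\begin{pmatrix}I\\K\end{pmatrix}AGA^\top\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}+\begin{pmatrix}0\\Z-KA\end{pmatrix}G\begin{pmatrix}0\\Z-KA\end{pmatrix}^{\!\top}.$$
The first term has range $L_K$. The second has norm at most $\|G\|\|Z\|^2$, because $(Z-KA)G^{1/2}$ equals $ZG^{1/2}$ times an orthogonal projector.

Each unit vector in $\hat L$ equals $RGR^\top y$ for some $y$ with $\|y\|\le1/\lambda_m(AGA^\top)$. It follows that
$$\sin\Theta(\hat L,L_K)=O_p(\kappa_*/J_*)=o_p(J_*^{-1/2}).$$

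*Step 3: removing the weights.* We have the identity
$$K-ZA^+=Z(I-A^+A)(G-I)A^\top(AGA^\top)^{-1}.$$
Hence
$$\|K-ZA^+\|\le\frac{\eta\|Z\|}{(1-\eta)\lambda_m(AA^\top)^{1/2}}=o_p(J_*^{-1/2}).$$
For matrices of equal rank, $\|A^+-\Xi^+\|\le2\|A^+\|\|\Xi^+\|\|A-\Xi\|$ (Wedin, 1973). Therefore $\|ZA^+-Z\Xi^+\|=O_p(\kappa_*/J_*)=o_p(J_*^{-1/2})$.

*Step 4: the leading term.* In an eigenbasis of $\Xi\Xi^\top$, the $j$th column of $Z\Xi^+$ is distributed as $Qz_1/\lambda_j(\mathcal J)^{1/2}$. Thus
$$\|Z\Xi^+\|_F^2=\{1+o_p(1)\}\,p\operatorname{tr}\mathcal J^{-1}.$$
The quantity $p\operatorname{tr}\mathcal J^{-1}$ lies between $1/J_*$ and $m/J_*$, so it tends to zero and dominates the squared errors in Steps 2 and 3. The singular values of $K$ are the tangents of the principal angles between $L_K$ and $L$. The triangle inequality for $D$ proves the second claim.

*Part (b).* Work in an eigenbasis of $\Sigma_e$, with eigenvalues $s_i$. This leaves the prior unchanged. The matrix $\Delta=B-E(B\mid R)$ is independent of $R$. Its rows are independent centered Gaussian vectors with covariances
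$$(I+S_F/s_i)^{-1}=\{1+o(1)\}s_iS_F^{-1},$$
uniformly in $i$, in the order of positive definite matrices. Hence $\|\Delta\|_F^2=\{1+o_p(1)\}p\operatorname{tr}S_F^{-1}$.

Let $\tilde Q$ project onto $\tilde L^\perp$. Independence gives $E\|(I-\tilde Q)\Delta\|_F^2=O(\operatorname{tr}S_F^{-1})$, so also
$$\|\tilde Q\Delta\|_F^2=\{1+o_p(1)\}p\operatorname{tr}S_F^{-1}.$$
Translating a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Given $R$, the norm $\|\tilde QB\|_F$ is therefore stochastically at least $\|\tilde Q\Delta\|_F$.

Finally, $B^\top B/p\to I$ in probability. Hence $D^2(\tilde L,L)=\{1+o_p(1)\}\|\tilde QB\|_F^2/p$ and $p\operatorname{tr}\mathcal J^{-1}=\{1+o_p(1)\}\operatorname{tr}S_F^{-1}$. $\square$

### Proof of Corollary 2

Put $\delta=\sin\Theta(\hat L,L)$, $\hat P=I-\hat Q$ and $\iota=1_p/\sqrt p$. With probability tending to one, (3) holds and $\max_t\|z_t\|^2\le2p$. Corollary 1 then gives $\delta^2=O_p(1/J_\sigma)$. By Theorem 2 and the proof of Corollary 1, $\hat L$ is unique with probability tending to one.

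Orthogonal maps that fix $L$ pointwise preserve the law of $R$. The estimator is equivariant under these maps, and $\delta$ is invariant. Averaging over them gives
$$E\big(\|P\hat PQ\iota\|^2\mid\delta\big)\le\frac{m\delta^2}{p-m}.$$
Also $\|P\hat QP\|=\|Q\hat PQ\|=\delta^2$. Splitting $\iota=P\iota+Q\iota$, we obtain
$$\|B^\top\hat Q\iota\|^2=O_p(p\delta^4+\delta^2),\qquad\|\hat Q\iota\|^2=\|Q\iota\|^2+O_p(\delta^2+1/p).$$
The claim now follows from
$$p\,\hat W^\top\Sigma_r\hat W=\frac{\|\hat Q\iota\|^2+\|B^\top\hat Q\iota\|^2}{\|\hat Q\iota\|^4},\qquad\frac1{pR_{\min}}=\|Q\iota\|^2+O(1/p).\qquad\square$$

### Proof of Proposition 1

Put $x=r_1/\|r_1\|$ and $R_0=(r_2,\ldots,r_T)$. The vector $x$ is uniform on the sphere and independent of $R_0$. Hence
$$\|R_0\|^2=O_p(Tp)=o_p(\|r_1\|^2),\qquad\|R_0^\top x\|^2=O_p(T).$$
Uniformly in $t\ge2$, we also have $\|r_t\|^2=\{2+o_p(1)\}p$ and $|x^\top r_t|=o_p(\sqrt p)$.

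Consider any weights in $[0,1]$ that give day 1 weight one. The weighted matrix is $r_1r_1^\top+H$, where $H\succeq0$, $\|H\|\le\|R_0\|^2$ and $\|Hx\|\le\|R_0\|\|R_0^\top x\|$. Let $v$ be its leading unit eigenvector. Projecting the eigenvalue equation onto $x^\perp$ gives
$$\sin\angle(v,x)\le\frac{\|R_0\|\|R_0^\top x\|}{\|r_1\|^2-\|R_0\|^2}=O_p\Big(\frac{T}{\sigma^2\sqrt p}\Big), \tag{5}$$
simultaneously for all such weights.

On one event of probability tending to one, the following then holds for every such $v$. Each day $t\ge2$ has residual norm at least $\sqrt p$, so $\tau\ge\sqrt p$. Day 1 has residual norm $O_p(T/\sigma)=o_p(\sqrt p)$, so it again receives weight one.

Ordinary PCA gives day 1 weight one. By induction, (5) holds for all iterates. Since $|x^\top B|/\|B\|=O_p(p^{-1/2})$, the result follows. $\square$

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS* 6.

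Cen, Z., H. Yan and H. Cho (2026). Divide-and-conquer is tail- and anomaly-robust: Factor model estimation without moment constraints. arXiv:2611.10358.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.

Couillet, R. (2015). Robust spiked random matrices and a robust G-MUSIC estimator. *Journal of Multivariate Analysis* 140.

Fan, Q., R. Wu and Y. Yang (2024). Shocks-adaptive robust minimum variance portfolio for a large universe of assets. arXiv:2410.01826.

Goes, J., G. Lerman and B. Nadler (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. *Annals of Statistics* 48.

Goldberg, L., A. Papanicolaou and A. Shkolnik (2022). The dispersion bias. *SIAM Journal on Financial Mathematics* 13.

Hardt, M. and A. Moitra (2013). Algorithms and hardness for robust subspace recovery. *COLT*.

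He, Y., X. Kong, L. Yu and X. Zhang (2022). Large-dimensional factor analysis without moment constraints. *Journal of Business & Economic Statistics* 40.

Hong, D., F. Yang, J. Fessler and L. Balzano (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM Journal on Mathematics of Data Science* 5.

Jones, C. S. (2001). Extracting factors from heteroskedastic asset returns. *Journal of Financial Economics* 62.

Lerman, G., K. Li, T. Maunu and T. Zhang (2025). Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv preprint.

Maronna, R. (2005). Principal components and orthogonal regression based on robust scales. *Technometrics* 47.

Pascal, F., Y. Chitour and Y. Quek (2014). Generalized robust shrinkage estimator and its application to STAP detection problem. *IEEE Transactions on Signal Processing* 62.

Sun, Y., P. Babu and D. Palomar (2014). Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. *IEEE Transactions on Signal Processing* 62.

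Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.

Wang, P., P. Chen, R. Jiang and L. Balzano (2026). On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13.

Yang, L., R. Couillet and M. McKay (2015). A robust statistics approach to minimum variance portfolio optimization. arXiv:1503.08013.

Yates, R. (1995). A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications* 13.

Zhang, T. (2016). Robust subspace recovery by Tyler's M-estimator. *Information and Inference* 5.
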